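# Polylogarithmic Certificates for Compositional Generalization in Finite Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Operators can obey the multiplication tables of two generating subgroups exactly and still violate the laws of the whole group $G$. Checking the full table closes this gap, but it has $|G|^2$ entries. We show that $O(\log^3|G|/\log\log|G|)$ entries suffice. Every finite group without a composition factor of Ree type ${}^2G_2$ has a training set of this size with the following property. Unitary operators of any dimension that fit it with operator-norm error $\varepsilon$ lie within $(\log|G|)^{O(1)}\varepsilon$ of a representation of $G$, and a bound of the same form holds for every unseen product. No agreement with a target is assumed. The size is optimal up to a constant factor in the worst case. For every group, a training set of polylogarithmic size must amplify errors by a factor of order at least $\log|G|/\log\log|G|$. The main step shows that stability passes through a normal series of any length with only polynomial loss. We also obtain dimension-free Frobenius bounds and a checkable condition for classifying all products correctly.

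## 1 Introduction

Consider a model of the quaternion group $Q_8$ that reproduces all 28 products within $\langle i\rangle$ and $\langle j\rangle$. Sargsyan [22] exhibits a continuous family of such models with incorrect cross products. Two more entries, $i\cdot j=k$ and $j\cdot k=i$, force an exact model to be a representation of $Q_8$.

For a general task, how many entries are needed, and how accurately must they be fitted? We show that both the number and the inverse accuracy can be polynomial in $\log|G|$, whatever the width of the model.

**Setup.** A model assigns a unitary matrix to each group element that occurs in training. Its defect is its largest error on a training product. Most elements never occur, so each element is encoded as a short string of trained ones, and the model multiplies their matrices. A training set is a *certificate* if small defect forces the model to be near a representation of $G$.

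**Mechanism.** Stability in the trivial subgroup is immediate, so one can try to correct the model along a series $1=G_0<\dots<G_m=G$. Each correction multiplies the error, and the series can have $\log|G|$ terms. We prevent this accumulation. To first order, an error splits into components indexed by the first $G_i$ that acts nontrivially on them. Suitable training products control each component separately, so the bounds add instead of multiplying. This estimate restores the same error bound after every correction.

**Connection to learning.** Group multiplication is a standard test of generalization [20, 18], and measured homomorphism error predicts compositional performance empirically [1]. Existing certificates for learned group operators either conclude only that the model represents an amalgam $A*_CB$, unless agreement with the target is assumed [22], or inspect a whole orbit of states [23]. Ours needs only the residuals on a short list fixed before training. Like a teaching set [11], the list is designed with knowledge of the task.

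**Related work.** Kazhdan [17, 5] and Gowers and Hatami [12] correct approximate representations using the whole multiplication table. Babai, Goodman, Kantor, Luks and Pálfy [4], combined with [25, 16], give presentations of length $O(\log^3|G|)$ for the groups considered here; see also [14]. Those results concern exact solutions. The usual route to an error bound counts applications of relations, but Newman and Niemeyer [19] leave open whether polynomially many collection steps suffice even for solvable groups.

The closest robust result is due to Chao, Reichardt, Sutherland and Vidick [7]. They correct $\nu$ almost commuting projections, or $\nu$ almost independent qubits, with operator-norm loss $O(\nu)$. They also use second-order estimates to stop errors from compounding, and show that linear loss is necessary for their relations. De la Salle [21] and Chapman, Vidick and Yuen [8] obtain much smaller losses for Pauli and elementary abelian groups in the normalized Hilbert–Schmidt norm. The latter ask for efficiently stable presentations of other groups. We treat the operator-norm form of that question. Passing from first-order to nonlinear estimates follows [17, 9].

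**Contributions.**

**1. A certificate for the task group.** We obtain polylogarithmic size and error amplification together, uniformly in the dimension (Theorem 7). To our knowledge this is new even for $p$-groups.

**2. An extension theorem.** Robust presentations pass through normal series of unbounded length (Theorem 5).

**3. Lower bounds.** The worst-case size is determined up to a constant. Constant amplification requires $|G|^{\Omega(1)}$ entries in every group (Section 4).

**4. Guarantees for outputs.** Training residuals bound the Frobenius error on every product and certify a nearest-neighbor decoder (Section 5).

Complete proofs are in the appendices.

## 2 Setup and Definitions

Let $G\ne1$ be finite, and put $n=n(G)=2\log|G|$, with logarithms in base two. An unmarked matrix norm is the operator norm. All representations are unitary.

**Definition 1** (Certificate)**.** The *tokens* of a training set $\mathcal D\subseteq G\times G$ are the elements $g,h,gh$ with $(g,h)\in\mathcal D$. Call their set $T$. A *model* is any map $F:T\to\mathrm U(d)$, and its *defect* is
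$$\varepsilon(F)=\max_{(g,h)\in\mathcal D}\|F(g)F(h)-F(gh)\|.$$
For $K\ge1$, the set $\mathcal D$ is a *$K$-certificate* if $T$ generates $G$ and, for every $d$ and $F$, some $\rho\in\mathrm{Hom}(G,\mathrm U(d))$ satisfies
$$\max_{t\in T}\|F(t)-\rho(t)\|\le K\varepsilon(F).$$

Conversely, a model within $\delta$ of a representation has defect at most $3\delta$. A certificate therefore estimates the distance to $\mathrm{Hom}(G,\mathrm U(d))$ from both sides.

**Definition 2** (Cubes and predictions)**.** A list $s_1,\dots,s_k$ is a *cube* for $G$ if every element is a subproduct $s_1^{e_1}\cdots s_k^{e_k}$ with $e_i\in\{0,1\}$. Fix one subproduct $w_g$ for each $g$, its *normal form*, with $w_1$ empty. If the $s_i$ are tokens, let $\widehat F(g)$ be the corresponding product of the $F(s_i)$. The prediction for $(g,h)$ is $\widehat F(g)\widehat F(h)$.

*Remark* 3 (Two regions never suffice). Suppose proper subgroups $A,B$ generate $G$. Their within-region products present $A*_{A\cap B}B$, which is infinite and residually finite. The regular representation of a finite quotient larger than $G$ has defect zero and does not come from $G$. These products are therefore not a certificate for any $K$.

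## 3 The Polylogarithmic Certificate

### 3.1 Relator systems and extensions

We first work with words and later convert them to table entries. A *system* $(S,R)$ for $G$ consists of a finite ordered alphabet $S$, whose letters have values generating $G$, and a finite set $R$ of *null words*, meaning words in $S^{\pm1}$ with value $1$. For $X:S\to\mathrm U(d)$ put
$$\operatorname{def}(X)=\max_{r\in R}\|r(X)-I\|,\qquad \operatorname{dist}(X)=\min_{\rho\in\mathrm{Hom}(G,\mathrm U(d))}\max_{s\in S}\|X_s-\rho(s)\|.$$
The system is *$K$-sound* if $\operatorname{dist}(X)\le K\operatorname{def}(X)$ for all $d$ and $X$. The *cost* of $R$ is the least number of concatenations that build all its words from $S^{\pm1}$, allowing reuse of intermediate words.

**Definition 4.** A family of finite groups is *well presented* if there is a constant $C$ such that each nontrivial member has an $n^C$-sound system in which:

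- $S$ is a cube with at most $Cn$ letters;
- $R$ has at most $Cn^2$ words, each of length at most $n^C$;
- $R$ has cost at most $Cn^3/\log n$.

**Theorem 5** (Extensions of unbounded length)**.** *If a family $\mathcal Q$ is well presented, so is the family of all finite groups $G$ having a series $1=G_0<\dots<G_m=G$ with $G_i\trianglelefteq G$ and $G_i/G_{i-1}\in\mathcal Q$.*

**Proposition 6** (Simple groups)**.** *The finite simple groups other than ${}^2G_2(q)$, including those of prime order, are well presented.*

### 3.2 Main theorem

**Theorem 7** (Polylogarithmic certificate)**.** *There is an absolute constant $C$ such that the following holds for every finite group $G\ne1$ with no composition factor ${}^2G_2(q)$.*

***Construction.*** *There is a $K$-certificate $\mathcal D$ with*
$$|\mathcal D|\le Cn^3/\log n,\qquad K\le n^C,$$
*whose tokens contain a cube of length $k\le Cn$.*

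***Unseen products.*** *For every dimension $d$ and every model $F$, there is $\rho\in\mathrm{Hom}(G,\mathrm U(d))$ such that, for all $t\ge1$ and $g_1,\dots,g_t\in G$,*
$$\|\widehat F(g_1)\cdots\widehat F(g_t)-\rho(g_1\cdots g_t)\|\le tkK\,\varepsilon(F).\tag{1}$$

**Proof sketch.** Let $\delta_j$ be the distance from the operators belonging to $G_j$ to a representation of $G_j$. The quantities $A,\Lambda,M$ below are polynomial in $n$.

**Why one step is possible.** Correct the model on $G_{j-1}$ and align the new operators so that they normalize this correction exactly. On an induced space they form an approximate representation of $G_j/G_{j-1}$. Soundness for that factor gives $\delta_j\le A(\delta_{j-1}+\varepsilon)$.

**Why first-order errors add.** Let $E_i$ be averaging over $G_i$. Each projection $E_{i-1}-E_i$ has norm at most two. On its range, $G_{i-1}$ acts trivially and $G_i$ fixes no nonzero vector. The first property reduces the lower levels to linear algebra, and the second lets conjugation relations control the higher levels. This yields $\delta_j\le\Lambda\varepsilon+M\delta_j^2$.

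**Why errors do not accumulate.** The last inequality excludes $2\Lambda\varepsilon<\delta_j\le1/(2M)$. For inverse-polynomial $\varepsilon$, one step cannot cross this interval. Hence $\delta_j\le2\Lambda\varepsilon$ at every level. The full proof is in Appendices A–D.

## 4 Optimal Size and Necessary Amplification

The size in Theorem 7 cannot be reduced in general, even for exact models.

**Proposition 8** (Size)**.** *There is $c>0$ such that, for all large $\nu$, some group of order $2^\nu$ has no certificate with fewer than $c\nu^3/\log\nu$ pairs, for any $K$.*

This adapts the counting bound of [4]. The next bound holds for each individual group.

**Proposition 9** (Amplification)**.** *Every $K$-certificate for a finite group $G$ satisfies*
$$6|\mathcal D|+1\ge|G|^{1/(75K)}.$$

Polylogarithmic size thus forces $K=\Omega(n/\log n)$. Up to the logarithm, the loss found in [7] for the qubit relations occurs in every group and with every choice of polylogarithmically many products.

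## 5 Reading Predictions from Learned Operators

Let $\mathcal D$ be a $K$-certificate whose tokens contain a cube of length $k$. Converting (1) directly to Frobenius norm would cost $\sqrt d$. This factor can be avoided.

**Proposition 10** (Other norms)**.** *Suppose $\varepsilon(F)\le1/(1000k^3K^2)$. Let $\varepsilon_*$ be the defect measured in a unitarily invariant norm $\|\cdot\|_*$. Then some representation $\rho$ satisfies $\max_{t\in T}\|F(t)-\rho(t)\|_*\le6kK\varepsilon_*$. In particular, some $\rho$ satisfies*
$$\max_{g,h\in G}\|\widehat F(g)\widehat F(h)-\rho(gh)\|_F^2\le144k^4K^2\sum_{(g,h)\in\mathcal D}\|F(g)F(h)-F(gh)\|_F^2.$$

**From operators to labels.** The constant model $F=I$ fits every product, so classification also needs a check against collapse. Put $\gamma=1/2$ if $G$ has no nontrivial abelian normal subgroup. Otherwise put $\gamma=4/o$, where $o$ is the largest order of an element.

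**Proposition 11** (Exact decoding)**.** *Let $e=kK\varepsilon(F)$. Suppose each minimal normal subgroup contains an element $z$ with $\|\widehat F(z)-I\|>e$. If $2(t+1)e<\gamma$, then for all $g_1,\dots,g_t$ the unique minimizer of*
$$g\longmapsto\|\widehat F(g_1)\cdots\widehat F(g_t)-\widehat F(g)\|$$
*is $g_1\cdots g_t$.*

For a simple group, or a symmetric group of degree at least five, there is one check against collapse. For $Q_8$ there is also one, at the shared element $-1$. The codebook is computed from the model itself and covers labels absent from training.

## 6 Discussion and Conclusion

**What is certified.** The construction in [22] leaves the additional relations of the task to be checked separately. Theorem 7 shows that polylogarithmically many products check all of them, with inverse-polylogarithmic tolerance. The conclusion is closeness to some representation of $G$. Multiplication residuals cannot distinguish one representation from another, and Proposition 11 needs only faithfulness.

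**Scope and limitations.** The training set and encoding are designed from $G$. We make no claim about random samples or about whether an optimizer reaches small defect. The exponent in $K$ is not optimized. Proposition 10 needs small operator-norm defect, so it does not give stability from normalized Hilbert–Schmidt residuals alone.

The general theorem uses the classification of finite simple groups; the solvable case does not. The excluded Ree groups are the same exception as in the published results on exact short presentations. A short presentation for them has been announced (see [13]). By Theorem 5, showing that they are well presented would remove the exception here.

# A Correction, Alignment, and Linearization

We use two known facts about finite groups.

**Correction** [5, Theorem 1.1]. Suppose $\Phi:G\to\mathrm U(d)$ satisfies $\Phi(1)=I$ and $\|\Phi(g)\Phi(h)-\Phi(gh)\|\le\eta$ for all $g,h$. If $\eta<1/10$, then $\Phi$ is uniformly within $\eta+120\eta^2$ of a representation. Since unitaries are at distance at most two, the bound $20\eta$ holds for every $\eta$.

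**Alignment** [22, Lemma 6]. Two representations at uniform distance at most $\tau<1$ are conjugate by a unitary $u$ with $\|u-I\|\le2\tau$.

The *diameter* of a system is the least $D$ such that every element is a word of length at most $D$. In a $K$-sound system, comparison with a nearest representation gives
$$\|w(X)-I\|\le K|w|\operatorname{def}(X)\quad\text{for every null word }w.\tag{2}$$

**Lemma 12.** *Let the diameter be at most $D$. Suppose $\Phi:G\to\mathrm U(d)$ satisfies $\Phi(1)=I$ and $\|\Phi(g)X_s-\Phi(gs)\|\le\theta$ for all $g,s$. Then $\operatorname{dist}(X)\le41D\theta$.*

*Proof.* The hypothesis also holds for inverse letters. If $w$ is a word for $h$ of length at most $D$, then $\|\Phi(g)w(X)-\Phi(gh)\|\le D\theta$ for all $g$, including $g=1$. Thus $\Phi$ is multiplicative within $2D\theta$. Apply correction and use $\|X_s-\Phi(s)\|\le\theta$. □

In particular, any finite family is well presented: use all relators $w_gsw_{gs}^{-1}$.

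**Lemma 13** (Cubes, after [3])**.** *Every finite group has a cube of length $\lceil n\rceil$. In Definition 4, it suffices to have diameter $O(n^2/\log n)$ in place of a cube.*

*Proof.* If $Y\subseteq G$ misses a fraction $\beta$ of $G$, then $Y\cup Ys$ misses a fraction $\beta^2$ on average over $s$. Starting from $\{1\}$, after $\lceil n\rceil$ greedy steps the missing fraction is at most $(1-1/|G|)^{|G|^2}<1/|G|$.

Given a system of diameter $D$, append such a cube, with one defining relator per new letter. This adds cost $O(nD)$ and changes $K$ to at most $1+DK$. □

A *module* is a finite-dimensional real normed space with a linear isometric action of $G$. A *cocycle* is a map $\xi$ from words to a module with $\xi(uw)=\xi(u)+u\xi(w)$ and $\xi(s^{-1})=-s^{-1}\xi(s)$. Its values on letters may be chosen freely. If $u$ and $w$ have the same value in $G$, then $\xi(uw^{-1})=\xi(u)-\xi(w)$. The cocycle $\partial v(w)=wv-v$ vanishes on null words.

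Call a system *$\Lambda$-rigid* if, for every module and cocycle, some $v$ satisfies
$$\max_{s\in S}\|\xi(s)-\partial v(s)\|\le\Lambda\max_{r\in R}\|\xi(r)\|.$$

**Lemma 14** (Linearization)**.** *In a $K$-sound system, every cocycle satisfies $\|\xi(w)\|\le K|w|\max_{r\in R}\|\xi(r)\|$ for null words $w$. If the diameter is at most $k$, the system is $3kK$-rigid.*

*Proof.* Let $\theta=\max_r\|\xi(r)\|$, and let $f$ be a functional of norm one. For $t>0$, define unitaries on $\ell^2(G)$ by
$$(X_s\phi)(p)=e^{\mathrm itf(p\xi(s))}\phi(ps).$$
By the cocycle identity, the same formula holds for every word. Hence $\operatorname{def}(X)\le t\theta$. For null $w$, (2) gives $|e^{\mathrm itf(\xi(w))}-1|\le K|w|t\theta$. Divide by $t$, let $t\to0$, and maximize over $f$.

For rigidity, choose words $w_g$ of length at most $k$ and put $v=-\mathbb E_g\,\xi(w_g)$. Then $\xi(s)-\partial v(s)=\mathbb E_g\,\xi(sw_gw_{sg}^{-1})$, and these null words have length at most $3k$. □

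**Lemma 15** (Quadratic inequality)**.** *Let a $\Lambda$-rigid system have diameter at most $k$ and relators of length at most $L$. Measure the defect $\varepsilon$ and distance $\delta$ of $X$ in a unitarily invariant norm $\|\cdot\|'\ge\|\cdot\|$. Then*
$$\delta\le\Lambda\varepsilon+M\delta^2,\qquad M=2\Lambda L^2+20k^2.$$
*In particular, $\delta\le1/(2M)$ implies $\delta\le2\Lambda\varepsilon$.*

*Proof.* For skew-Hermitian $a_i$, the second derivative of $t\mapsto\prod_ie^{ta_i}$ has norm at most $(\sum_i\|a_i\|')^2$. Therefore
$$\Big\|\prod_ie^{a_i}-I-\sum_ia_i\Big\|'\le\tfrac12\Big(\sum_i\|a_i\|'\Big)^2.\tag{3}$$

Let $\rho$ be a nearest representation. Write $X_s=e^{\xi(s)}\rho(s)$ using principal logarithms. Comparing singular values gives $\|\xi(s)\|'\le\frac\pi2\delta\le2\delta$. Extend $\xi$ to a cocycle in the skew-Hermitian matrices, on which $G$ acts by conjugation through $\rho$.

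For a relator $r$, move all factors $\rho(s)^{\pm1}$ in $r(X)$ to the right, where they cancel. What remains is a product of $|r|$ exponentials whose exponents sum to $\xi(r)$. By (3),
$$\|\xi(r)\|'\le\theta:=\varepsilon+2L^2\delta^2.$$

If $\delta\le\Lambda\theta$, we are done. Otherwise rigidity gives $v$ with $\|\xi(s)-\partial v(s)\|'\le\Lambda\theta<\delta$, so $\|sv-v\|'\le3\delta$. Subtracting $\mathbb E_g\,gv$ from $v$ preserves $\partial v$ and ensures $\|v\|'\le3k\delta$.

The representation $e^{-v}\rho\,e^{v}$ takes the value $e^{-v}e^{sv}\rho(s)$ at $s$. By minimality of $\delta$ and (3),
$$\delta\le\max_s\|e^{\xi(s)}-e^{-v}e^{sv}\|'\le\Lambda\theta+2\delta^2+18k^2\delta^2.\qquad\square$$

# B Proof of the Extension Theorem

**The system.** Take systems $(S_i,R_i)$ for $Q_i=G_i/G_{i-1}$ as in Definition 4, and let $K\ge1$ bound their soundness constants. Lift the values of $S_i$ to $G_i$. The concatenated list $S_{\le i}=S_1\cdots S_i$ is a cube for $G_i$. Put $k=|S_{\le m}|$, so $m\le k$. Choose normal forms so that $w_g$ uses only $S_{\le i}$ whenever $g\in G_i$.

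For each $i$, consider the null words $sw_gw_{sg}^{-1}$ with $s\in S_{\le i}$ and $g\in G_i$, and their exponent-sum vectors in $\mathbb R^{S_{\le i}}$. Averaging over $g$ gives the unit vector of $s$, so these vectors span. Choose a set $W_i$ of $|S_{\le i}|$ such words whose vectors have maximal absolute determinant (an Auerbach basis).

By Cramer's rule, every one of the vectors is a combination of the chosen ones with coefficients in $[-1,1]$. By averaging, so is every unit vector. If $G_i$ acts trivially on a module, a cocycle on words in $S_{\le i}$ is linear in the exponent sums. In that case
$$\|\xi(s)\|\le k\max_{r\in W_i}\|\xi(r)\|\qquad(s\in S_{\le i}).\tag{4}$$

Let $P_j$ consist of the following null words in $S_{\le j}$:

- **(R1)** $rw_r^{-1}$ for $r\in R_i$ and $i\le j$, where $w_r$ is the normal form of the value of $r$ in $G_{i-1}$;
- **(R2)** $xyx^{-1}w_{xyx^{-1}}^{-1}$ for $x,y\in S_{\le j}$;
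- **(R3)** the words of $W_i$ for $i\le j$.

Let $L$ bound the lengths of the words in $P_m$.

**Lemma 16** (First-order errors add)**.** *Each system $(S_{\le j},P_j)$ is $\Lambda$-rigid, with $\Lambda=37k^6K$.*

*Proof.* Let $V$ be a $G_j$-module and $\xi$ a cocycle bounded by $\theta$ on $P_j$. Averaging over $G_i$ is a projection $E_i$ of norm at most one. By normality it commutes with $G_j$. Thus $\xi$ is a sum of cocycles,
$$\xi=E_j\xi+\sum_{i=1}^j\xi_i,\qquad\xi_i=(E_{i-1}-E_i)\xi.$$
By (4), $\|E_j\xi(s)\|\le k\theta$ on all letters.

Fix $i$. The cocycle $\xi_i$ is bounded by $2\theta$ on $P_j$. It takes values in $V_i=(E_{i-1}-E_i)V$, where $G_{i-1}$ acts trivially and $E_i=0$.

*Lower levels.* By (4), $\|\xi_i(s)\|\le2k\theta$ for $s\in S_{\le i-1}$.

*Level $i$.* For $r\in R_i$, (R1) now gives $\|\xi_i(r)\|\le2\theta+2k^2\theta\le4k^2\theta$. Apply Lemma 14 to the $Q_i$-module $V_i$. It gives $v_i\in V_i$ such that $\zeta=\xi_i-\partial v_i$ satisfies
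$$\|\zeta(y)\|\le\beta:=12k^3K\theta\qquad(y\in S_i).$$
The same bound holds on lower letters, where $\partial v_i$ vanishes. Hence $\|\zeta(w_g)\|\le k\beta$ for all $g\in G_i$.

*Higher levels.* For $x\in S_{\le j}$ and $y\in S_{\le i}$,
$$\zeta(xyx^{-1})=(1-xyx^{-1})\zeta(x)+x\zeta(y).$$
Since $xyx^{-1}\in G_i$, (R2) gives
$$\|(1-xyx^{-1})\zeta(x)\|\le2\theta+k\beta+\beta\le3k\beta.$$
For fixed $x$, the elements $xyx^{-1}$ form a cube for $G_i$. Therefore $\|(1-g)\zeta(x)\|\le3k^2\beta$ for every $g\in G_i$. Averaging and using $E_i\zeta(x)=0$ gives $\|\zeta(x)\|\le36k^5K\theta$.

Finally take $v=\sum_iv_i$ and add the bounds for the components. □

Fix $X:S_{\le m}\to\mathrm U(d)$ with defect $\varepsilon$ on $P_m$. Let $\delta_j$ be the distance of $X|_{S_{\le j}}$ from $\mathrm{Hom}(G_j,\mathrm U(d))$, with $\delta_0=0$.

**Lemma 17** (One step)**.** *With $A=800k^4KL$, we have $\delta_j\le A(\delta_{j-1}+\varepsilon)$.*

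*Proof.* Write $N=G_{j-1}$ and $\delta=\delta_{j-1}$, and let $\rho$ be a nearest representation of $N$. For $x\in S_j$, compare the two representations
$$h\mapsto X_x\rho(h)X_x^*,\qquad h\mapsto\rho(xhx^{-1}).$$
By (R2), they differ by at most $\varepsilon+(k+1)\delta$ on letters. On all of $N$ they differ by at most $\tau:=2k^2(\varepsilon+\delta)$. If $\tau\ge1$, then $\delta_j\le2\le2\tau$ and we are done.

Otherwise alignment gives unitaries $Y_x$ within $2\tau$ of $X_x$ such that $Y_x\rho(h)Y_x^*=\rho(xhx^{-1})$. Put $Y_y=\rho(y)$ on lower letters. The defect of $Y$ on $P_j$ is at most $\varepsilon+2L\tau\le3L\tau$.

Consider the induced space
$$\mathcal H=\{f:G_j\to\mathbb C^d\mid f(hg)=\rho(h)f(g)\text{ for all }h\in N,\ g\in G_j\}.$$
The formula $(Z_sf)(g)=Y_sf(s^{-1}g)$ defines unitaries preserving $\mathcal H$, and $Z_y=I$ on lower letters. For a null word $w$, the operator $w(Z)$ acts pointwise by $w(Y)$. Evaluation on a transversal identifies $\mathcal H$ with a direct sum of copies of $\mathbb C^d$, so
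$$\|w(Z)-I\|=\|w(Y)-I\|.\tag{5}$$

By (R1) and (5), $Z|_{S_j}$ has defect at most $3L\tau$ for $(S_j,R_j)$. Deleting the lower letters from a null word $w$ leaves $w(Z)$ unchanged and produces a null word for $Q_j$. Hence (2) and (5) give $\|w(Y)-I\|\le3KL\tau|w|$.

Apply Lemma 12 with $\Phi(g)=w_g(Y)$ and $\theta=9kKL\tau$. We obtain
$$\delta_j\le2\tau+369k^2KL\tau\le A(\delta+\varepsilon).\qquad\square$$

*Proof of Theorem 5.* Take $M$ from Lemma 15, and suppose first that $\varepsilon\le1/(6MA\Lambda)$. If $\delta_{j-1}\le2\Lambda\varepsilon$, Lemma 17 gives $\delta_j\le3A\Lambda\varepsilon\le1/(2M)$. Lemmas 15 and 16 then give $\delta_j\le2\Lambda\varepsilon$. By induction this holds for $j=m$.

For larger $\varepsilon$, we have $\delta_m\le2\le12MA\Lambda\varepsilon$. The system is therefore $O(k^{16}K^3L^3)$-sound.

It remains to count. The numbers $n_i=n(Q_i)$ sum to $n$. Thus $k=O(n)$ and $|P_m|\le\sum_i|R_i|+2k^2=O(n^2)$, while $K$ and $L$ are polynomial in $n$. Since $x^2/\log x$ increases for $x\ge2$, building all the $R_i$ costs $O(\sum_in_i^3/\log n_i)=O(n^3/\log n)$.

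Beyond these words, each relator needs at most two normal forms or their inverses and boundedly many letters. We use the table method of [2]. Cut the alphabet into $O(n/\log n)$ intervals of length at most $\lceil\log n\rceil$. All subproducts within intervals, and their inverses, can be built at total cost $O(n^2)$. Each normal form or inverse then costs $O(n/\log n)$. The total is $O(n^3/\log n)$. □

# C Systems for the Simple Groups

By the classification, and because finite families are well presented, it suffices to treat cyclic groups, alternating groups and groups of Lie type. We use Lemma 13 throughout.

**Cyclic and solvable groups.** For $\mathbb Z/p$, let $k=\lceil\log p\rceil$ and take letters $s_i$ of value $2^i$ for $0\le i\le k$. Write $w_a$ for the binary word of an integer $0\le a<2^{k+1}$. Impose all commutators, the relations $s_i^2=s_{i+1}$ for $i<k$, and $w_p=1$.

When $a+b<2^{k+1}$, sorting and carrying transform $w_aw_b$ into $w_{a+b}$ with $O(k^2)$ applications of relators. Applied to $w_pw_{a-p}$, this also reduces $w_a$ modulo $p$ for $p\le a<2p$. Each application changes the operator by at most $\operatorname{def}(X)$, so Lemma 12 gives polynomial soundness. The cost is $O(n^2)$. By Theorem 5 applied twice, elementary abelian groups and then all solvable groups are well presented.

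**Lemma 18** (Small index)**.** *Subgroups of index at most three in members of a well presented family are well presented.*

*Proof.* We use Reidemeister–Schreier rewriting. Let $o$ be the trivial right coset. For each coset $c$, choose a word $p_c$ of length at most two leading from $o$ to $c$, with $p_o$ empty. Give the new letter $(c,s)$ the value $p_csp_{cs}^{-1}$. Reading a word $w$ from $c$ produces a word $w^c$ in the new letters. Take as relators all $r^c$ and all $(p_c)^o$. Sizes and cost grow by bounded factors, and the diameter is at most $|S|$.

Given unitaries $Y$ on the new letters, let $X_s$ have block $Y_{(c,s)}$ in position $(c,cs)$ and zero blocks elsewhere. The nonzero blocks of $w(X)$ are the $w^c(Y)$, so $\operatorname{def}(X)\le\operatorname{def}(Y)$.

In a null word $v$ in the new letters, substitute $p_csp_{cs}^{-1}$ for $(c,s)$. This gives a null word $w$ with $|w|\le5|v|$, and $w^o$ is $v$ with $2|v|$ relators or inverse relators inserted. By (2), $\|v(Y)-I\|\le(5K+2)|v|\operatorname{def}(Y)$. Apply Lemma 12. □

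**Alternating groups.** Use the Coxeter system for $\mathrm{Sym}(m)$. Its size, cost and diameter are $O(m^2)=O(n^2/\log^2n)$. Each permutation has a unique form $c_2\cdots c_m$, where $c_j=s_{j-1}\cdots s_i$ for some $i\le j$, and $i=j$ means the empty word.

A letter $s_a$ with $a<j$, placed after $c_j$, extends the run if $a=i-1$ and shortens it if $a=i$. If $a<i-1$ it commutes through the run, and if $a>i$ it passes through as $s_{a-1}$. Restoring the form therefore takes $O(m^2)$ applications of relators. Lemmas 12 and 18 finish this case.

**Structure of groups of Lie type.** We use the following standard facts [6]. There is a split $BN$-pair with $B$ solvable and $H=B\cap N$ abelian. The double cosets of $B$ are indexed by $N/H$. Let $t_1,\dots,t_\ell\in N$ represent the simple reflections, and let $\operatorname{len}$ be length in $N/H$, which is at most $n$.

For each $i$ there are a Levi subgroup $L_i\ni t_i$ and a subgroup $U_i$ normalized by $L_i$. With $B_i=B\cap L_i\supseteq H$, they satisfy $B=B_iU_i$ and $L_i=B_i\cup B_it_iB_i$. For $a\in N$:

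- **(F1)** if $\operatorname{len}(at_i)>\operatorname{len}(a)$, then $aB_ia^{-1}\subseteq B$;
- **(F2)** if $\operatorname{len}(at_i)<\operatorname{len}(a)$, then $B\cap a^{-1}Ba\subseteq HU_i$.

In rank one, $L_1=G$ and $U_1=1$. The next lemma tracks errors through the classical Bruhat normal form argument [24].

**Lemma 19.** *Let $\rho_B,\rho_N$ be representations of $B,N$ on $\mathbb C^d$. Suppose the following hold with error at most $\eta$:*

*(a) $\rho_B(h)\approx\rho_N(h)$ for $h\in H$;*

*(b) $\rho_N(t_i)\rho_B(u)\rho_N(t_i)^{-1}\approx\rho_B(t_iut_i^{-1})$ for $u\in U_i$;*

*(c) for each $b\in B_i$, there is a factorization $t_ibt_i=b_1a_0b_2$, with $b_1,b_2\in B_i$ and $a_0\in\{1,t_i\}$, such that $\rho_N(t_i)\rho_B(b)\rho_N(t_i)\approx\rho_B(b_1)\rho_N(a_0)\rho_B(b_2)$.*

*Then a representation of $G$ is within $O(n^3\eta)$ of $\rho_B$ on $B$ and of $\rho_N$ on $N$.*

*Proof.* We first show that, whenever $a\in N$ and $b,aba^{-1}\in B$,
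$$\|\rho_N(a)\rho_B(b)\rho_N(a)^{-1}-\rho_B(aba^{-1})\|=O(n\eta).\tag{6}$$
For $a\in H$, use (a). Otherwise write $a=a't_i$ with $a'$ shorter. By (F2), $b\in HU_i$. So (a) and (b) carry out conjugation by $t_i$ with error $3\eta$, and the result lies in $B$. Continue with $a'$.

For each $g$, choose a factorization $g=bab'$, trivial when $g=1$. Set $\Phi(g)=\rho_B(b)\rho_N(a)\rho_B(b')$. Any other factorization has the form $c(ah)c'$ with $h\in H$, and then $c^{-1}b=a(hc'b'^{-1})a^{-1}$. By (a) and (6), it gives the same operator within $O(n\eta)$. In particular $\Phi(g)\rho_B(b)$ is within $O(n\eta)$ of $\Phi(gb)$.

To multiply by $t_i$, write $g=bavu$ with $v\in B_i$ and $u\in U_i$. Use (b) to move $u$ past $t_i$. If $at_i$ is longer than $a$, use (F1) and (6) to move $v$ to the left of $a$. Otherwise write $a=a't_i$, apply (c) to $t_ivt_i$, and move $b_1$ to the left of $a'$ in the same way. Both cases end in a Bruhat factorization. Hence $\Phi(g)\rho_N(t_i)$ is within $O(n\eta)$ of $\Phi(gt_i)$.

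Apply Lemma 12 to the generators $B\cup\{t_i\}$, which have diameter $O(n)$. It gives error $O(n^2\eta)$ on them, and hence $O(n^3\eta)$ on $N$. □

**Rank one.** Let $G$ be $\mathrm{PSL}_2(q)$, $\mathrm{PGU}_3(q)$ or $\mathrm{Sz}(q)$. It acts 2-transitively on $\Omega=G/B$, and $B,N$ are solvable. Write $t=t_1$.

Take the disjoint union of systems for $B$ and $N$. For each element of a cube for $H$, equate its two normal forms. For $O(n)$ elements $b\in B\setminus H$, selected below, impose a Bruhat relation $tbt=b_1tb_2$ written in normal forms. The added cost is $O(n^2)$, and the diameter is $O(n)$.

An assignment of defect $\varepsilon$ is within $n^{O(1)}\varepsilon$ of representations $\rho_B,\rho_N$ that agree on $H$ within $n^{O(1)}\varepsilon$. We may assume the latter bound is below one, since otherwise polynomial soundness is automatic. After alignment they agree exactly on $H$. Only condition (c) for $b\notin H$ remains.

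For a coset $x\in\Omega$, let $V_x$ be the space of functions $f:x\to\mathbb C^d$ with $f(gb)=\rho_B(b)^{-1}f(g)$. For distinct $x=gB$ and $y=gtB$, define a unitary $J_{xy}:V_x\to V_y$ by
$$(J_{xy}f)(gt)=\rho_N(t)^{-1}f(g).$$
The element $g$ is determined up to $H$, and $t^2\in H$. Agreement on $H$ therefore makes this well defined and gives $J_{yx}=J_{xy}^{-1}$.

For distinct points put $\varphi(x,y,z)=\|J_{yz}J_{xy}-J_{xz}\|$. This function is symmetric and $G$-invariant. Identifying the three spaces with a fourth space $V_o$ through the maps $J_{o\,\cdot}$ shows that
$$\varphi(x,y,z)\le\varphi(o,x,y)+\varphi(o,y,z)+\varphi(o,z,x).\tag{7}$$

Evaluating at $tbt=b_1tb_2$ shows that the error in (c) equals $\varphi(B,tB,tbtB)$. Every orbit of triples contains a triple of this form. So we may select $O(n)$ orbits on which $\varphi\le\tau=n^{O(1)}\varepsilon$, and it suffices to deduce $\varphi=O(n\tau)$ everywhere.

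*Linear groups.* The group $\mathrm{PSL}_2(q)$ has at most two orbits on ordered triples. Select all of them.

*Unitary groups* (compare [16]). We may assume $q\ge7$. Here $\Omega$ is the set of isotropic lines for $\langle x,y\rangle=x_1\bar y_3+x_2\bar y_2+x_3\bar y_1$ over $\mathbb F_{q^2}$. A triple has the invariant
$$\langle x,y\rangle\langle y,z\rangle\langle z,x\rangle\in Z:=\mathbb F_{q^2}^\times/\mathbb F_q^\times.$$
Triples with equal invariants can be rescaled to have the same Gram matrix. Their spans are nondegenerate, so Witt's theorem puts them in one orbit. We may thus regard $\varphi$ as a function of the invariant. Write $\operatorname{Tr}$ and $\operatorname{Nm}$ for trace and norm to $\mathbb F_q$, and let $\iota\in Z$ be the class of trace zero.

We claim that
$$\varphi(abc)\le\varphi(a)+\varphi(b)+\varphi(c)\quad\text{if }a,b,c,abc\ne\iota.\tag{8}$$
Choose representatives and consider the quadratic form over $\mathbb F_q$
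$$\lambda^2\operatorname{Nm}a+\mu^2\operatorname{Nm}b+\nu^2\operatorname{Nm}c-\lambda\mu\operatorname{Tr}(ab)-\mu\nu\operatorname{Tr}(bc)-\nu\lambda\operatorname{Tr}(ca).$$
Expansion shows that its half-discriminant is $-\operatorname{Tr}a\operatorname{Tr}b\operatorname{Tr}c\operatorname{Tr}(abc)\ne0$. In every characteristic it therefore defines a smooth conic. This conic has $q+1$ points, at most six of which have a zero coordinate. Rescale $a,b,c$ so that $(1,1,1)$ lies on it. This says
$$\operatorname{Nm}(c-\bar a-\bar b)=\operatorname{Tr}a\operatorname{Tr}b.$$
Choose $\alpha$ with $\operatorname{Nm}\alpha=-\operatorname{Tr}a$, and put $\alpha'=(c-\bar a-\bar b)/\bar\alpha$. The vectors
$$o=(1,0,0),\quad x=(a,\alpha,1),\quad y=(0,0,1),\quad z=(\bar b,\alpha',1)$$
are isotropic, and the triples in (7) have invariants $abc,a,b,c$. This proves (8).

Now write $Z$ additively as $\mathbb Z/(q+1)$. Select $\iota$ and $\iota+1$. For each $0\le j\le\log q$, also select two classes different from $\iota$ with sum $2^j$. Every class other than $\iota$ is $\iota+1+e$ with $0\le e<q$. Adding the binary digits of $e$ one at a time never meets $\iota$. Thus (8) gives $\varphi\le(2\log q+3)\tau$. Lemma 18 passes from $\mathrm{PGU}_3(q)$ to $\mathrm{PSU}_3(q)$.

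*Suzuki groups.* We use Suzuki's coordinates and follow his reduction to a single identity [25]. Write $\infty=B$ and $0=tB$. A subgroup $U\le B$ acts regularly on $\Omega\setminus\{\infty\}$. It consists of pairs over $\mathbb F_q$ with
$$(a,b)(c,e)=(a+c,\ b+e+a^\sigma c),$$
where $\sigma^2$ is the squaring automorphism. The group $H\cong\mathbb F_q^\times$ acts by $(a,b)\mapsto(\lambda a,\lambda^{1+\sigma}b)$. Its orbits on $U\setminus\{1\}$ are the set with $a=0$ and the level sets of $b/a^{1+\sigma}$. The orbit of a triple $(\infty,0,u0)$ depends only on the $H$-orbit of $u$.

Put $s=(0,1)$. In the subgroup $\mathrm{Sz}(2)$ of order 20, the involution $t$ satisfies $tst=r^{-1}tr$ for some $r\in\{(1,0),(1,1)\}$. Select the orbits given by $u=s,r,r^{-1}$.

For $1\ne h\in H$, consider the four points $\infty,\,0,\,r^{-1}0,\,hr^{-1}0$. The two triples containing both $\infty$ and $0$ are selected. Since $r^{-1}0=ts0$, the triple omitting $\infty$ is $t(\infty,s0,h's0)$, where $h'=tht$. It is also selected, because $sh'sh'^{-1}$ is nontrivial with first coordinate zero.

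By (7), the fourth triple has $\varphi\le3\tau$. It corresponds to $u=rhr^{-1}h^{-1}$. If $h$ acts by $\lambda$, the invariant of $u$ is $\lambda/(1+\lambda)$ when $r=(1,0)$, and $(1+\lambda)^{-\sigma}$ when $r=(1,1)$. Either expression takes every value except $0$ and $1$, which belong to $r^{\pm1}$. Hence $\varphi\le3\tau$ everywhere.

**Higher rank.** Let $G$ be simple of rank $\ell\ge2$ over $\mathbb F_q$. The composition factors of $N$ are cyclic, alternating, or from a fixed finite list. Those of $L_i$ are cyclic or of type $\mathrm{PSL}_2$, $\mathrm{PSU}_3$ or $\mathrm{Sz}$ [6]. By the preceding cases and two applications of Theorem 5, the groups $B,N,L_i$ form a well presented family. Moreover, $\log|L_i|=O(\ell\log q)$ and $n=\Omega(\ell^2\log q)$. Thus $\sum_in(L_i)=O(n)$ and $\ell=O(\sqrt n)$.

Take the disjoint union of their systems, and add the following relations in normal forms:

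- identify the copies in $B$ and $N$ of a cube for $H$;
- identify the copies in $B$ and $L_i$ of a cube for $B_i$;
- identify the copies of $t_i$ in $N$ and $L_i$;
- equate $t_iut_i^{-1}$ with its normal form in $B$, for $u$ in a cube for $U_i$.

There are $O(n)$ letters, and the diameter is $O(n)$. The constituent systems have $O(n^2)$ relators and total cost $O(n^3/\log n)$. We have added $O(\ell n)$ relators of length $O(n)$, at cost $O(n^{5/2})$.

Given an assignment of defect $\varepsilon$, correct it separately on $B$, $N$ and each $L_i$. The added relations extend from the cubes to the corresponding subgroups with error $n^{O(1)}\varepsilon$. This gives (a) and (b) of Lemma 19. Comparison with the exact representation of $L_i$ gives (c). The resulting representation of $G$ is close to the assignment on the letters of $B$ and $N$. It is also close on those of $L_i$, since $L_i=B_i\cup B_it_iB_i$. This proves Proposition 6. □

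# D Proof of the Polylogarithmic Certificate

*Proof of Theorem 7.* Each chief factor of $G$ is a direct power of a simple group covered by Proposition 6. Theorem 5 shows first that these powers are well presented, and then that the groups $G$ are. Take a resulting $K_0$-sound system with relator length at most $L$. Fix a shortest sequence of concatenations building its relators. Every word built is a subword of a relator.

Let $\mathcal D$ contain $(1,1)$, the pair $(s,s^{-1})$ for each letter, and the pair of values $(u,u')$ for each concatenation $uu'$. Then $|\mathcal D|=O(n^3/\log n)$, and the tokens contain the cube $S$.

Given a model of defect $\varepsilon$, put $X_s=F(s)$. The first two kinds of pair give $\|F(1)-I\|\le\varepsilon$ and $\|F(s^{-1})-X_s^{-1}\|\le2\varepsilon$. By induction, every word $u$ that is built satisfies
$$\|F(u)-u(X)\|\le(3|u|-1)\varepsilon.$$
Hence $\operatorname{def}(X)\le3L\varepsilon$. Some representation $\rho$ is therefore within $3K_0L\varepsilon$ of $X$, and within $6K_0L^2\varepsilon$ of $F$ on every token. Take $K=6K_0L^2$. Inequality (1) follows by telescoping at most $tk$ unitary factors. □

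# E Proofs of the Lower Bounds

*Proof of Proposition 8.* Given a certificate, let $\Gamma$ have generators $x_t$ for $t\in T$ and relations $x_gx_h=x_{gh}$ for $(g,h)\in\mathcal D$. It maps onto $G$. The regular representation of any finite quotient of $\Gamma$ is a model of defect zero, so it factors through $G$. Thus $G$ is the largest finite quotient of $\Gamma$.

Consequently a certificate with at most $m$ pairs determines $G$ through a list of $m$ triples from $\{1,\dots,3m\}$. There are at most $(3m)^{3m}$ such lists. There are at least $2^{2\nu^2(\nu-6)/27}$ groups of order $2^\nu$ [15]. Comparing the counts proves the claim. □

*Proof of Proposition 9.* We use an area cocycle, in the spirit of [10]. The letters $T$ and the triangular relators given by $\mathcal D$ form a $K$-sound system. Write $|p,q|$ for distance in the Cayley graph with edges $\{p,pt\}$, and let $\Delta$ be its diameter. Since $|G|\le(6|\mathcal D|+1)^\Delta$, it suffices to prove $\Delta\le75K$. We may assume $\Delta\ge4$. Put $a=\lfloor\Delta/4\rfloor\ge\Delta/7$.

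Choose a geodesic of length $\Delta$ from $x$ to $y$, and let $o$ be its point with $|x,o|=2a$. By vertex transitivity, some $z$ has $|o,z|=\Delta$. A point $p$ on a geodesic from $z$ to $x$ satisfies
$$2|o,p|\ge|o,z|+|o,x|-|z,x|\ge2a.$$
The same holds with $y$ in place of $x$.

Set $f_1(p)=|x,p|$ and $f_2(p)=\max(a-|o,p|,0)$, and define the antisymmetric function
$$c(p,q)=\tfrac12\big(f_2(p)+f_2(q)\big)\big(f_1(q)-f_1(p)\big).$$
Its sum along the geodesic from $x$ to $y$ is $a^2$. It vanishes along geodesics from $y$ to $z$ and from $z$ to $x$. So a loop of length at most $3\Delta$ has sum $a^2$.

Around a relator triangle, the sum is the signed area of the image triangle under $(f_1,f_2)$. That image lies in a unit square, so the sum has absolute value at most $1/2$.

Let $\xi(w)(p)$ be the sum of $c$ along the path $w$ starting at $p$. This is a cocycle in $\mathbb R^G$, with the supremum norm and the action $(g\phi)(p)=\phi(pg)$. Lemma 14 gives $a^2\le3\Delta K/2$. Hence $\Delta\le147K/2$. □

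# F Other Norms and Decoding

*Proof of Proposition 10.* Write $\varepsilon=\varepsilon(F)$. The case $\varepsilon=0$ is immediate. By Lemma 14, the triangular system on $T$ is $\Lambda$-rigid with $\Lambda=3kK$. Lemma 15 applies with $L=3$ and $M\le74k^2K$. The hypothesis gives $2\Lambda\varepsilon<1/(2M)$.

For $0\le c\le\varepsilon/\varepsilon_*$, consider the norm $\max(\|\cdot\|,c\|\cdot\|_*)$. In each of these norms the defect is $\varepsilon$. Let $\delta(c)$ be the corresponding distance to $\mathrm{Hom}(G,\mathrm U(d))$. It is continuous in $c$ by compactness, and $\delta(0)\le K\varepsilon$. By Lemma 15, it never lies in $(2\Lambda\varepsilon,1/(2M)]$. Hence $\delta(\varepsilon/\varepsilon_*)\le2\Lambda\varepsilon$, which gives distance at most $2\Lambda\varepsilon_*$ in $\|\cdot\|_*$.

For the Frobenius statement, telescope at most $2k$ factors and square. □

*Proof of Proposition 11.* Take $\rho$ with $\|\widehat F(g)-\rho(g)\|\le e$ for all $g$. The hypothesis shows that $\ker\rho$ contains no minimal normal subgroup, so $\rho$ is faithful.

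Let $g\ne1$ minimize $\gamma_0=\|\rho(g)-I\|$. Some eigenvalue of $\rho(g)$ is a nontrivial root of unity of order at most $o$, so $\gamma_0\ge2\sin(\pi/o)\ge4/o$.

If $\gamma_0<1/2$, we use the commutator argument from the proof of Jordan's theorem. For every conjugate $g'$ of $g$,
$$\|\rho([g,g'])-I\|\le2\gamma_0^2<\gamma_0.$$
By minimality $[g,g']=1$, so the normal closure of $g$ is abelian. Thus $\gamma_0\ge\gamma$ under either definition of $\gamma$.

The product $\widehat F(g_1)\cdots\widehat F(g_t)$ is within $(t+1)e$ of $\widehat F(g_1\cdots g_t)$. Its distance from every other $\widehat F(h)$ is at least $\gamma-(t+1)e$, which is larger. □
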